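\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}[proposition]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pmatch}{p_{\mathrm{match}}}

\title{A Short Proof of the Matching Lemma\\ for Ensemble Rejection Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the \emph{distributed matching} lemma for Ensemble Rejection Sampling (ERS), the main result of Phan and Khisti (2025). We give a self-contained proof of about one page. It covers every batch size $N\ge2$, treats the settings with and without communication at once, and slightly improves the coefficients. It uses no earlier matching lemma. Its key step removes the weights of the matched sample from the matching probability, leaving an expectation over two i.i.d.\ sums. The same step shows that the inverse-moment assumption of the original result is not needed for convergence to the Poisson matching bound at rate $1/N$. We also give a short proof of the ERS coding cost for \emph{channel simulation}, with smaller constants.
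\end{abstract}

\section{Introduction}

In distributed matching, two parties draw samples $Y_A$ and $Y_B$ from shared randomness $W$, guided by different target distributions $P^A_Y$ and $P^B_Y$. They want the two samples to coincide as often as possible. A lower bound on this probability gives an error bound for distributed compression, for example in the Wyner--Ziv problem \cite{wz}. The benchmark is the Poisson Matching Lemma (PML) \cite{la}: given $Y_A=y$, the parties agree with probability at least $(1+P^A_Y(y)/P^B_Y(y))^{-1}$.

PML selects from infinitely many proposals. The Importance Matching Lemma (IML) \cite{pkl} uses finitely many, at the price of a biased output. Phan and Khisti \cite{pk} showed that ERS \cite{ddr}, an exact sampler that examines $N$ proposals at a time, attains the PML bound up to terms of order $1/N$. Their proof splits the matching event into successive conditional events, applies IML to one of them, and expands the resulting product of ratios. They make this computation without communication, and then redo the conditioning with communication.

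This work bounds the matching event directly. We place the value $y$ at a fixed position in $W$ and ask that both parties select that position. The probability of this event is bounded by one exponential integral and one comparison of fractions. Our contributions are the following.
\begin{enumerate}
\item We prove the ERS matching lemma \cite[Proposition 5.4]{pk} at full strength, including its explicit coefficients (Proposition~\ref{prop:main}). The whole proof, including the exactness of ERS, is in Appendix~\ref{app:main}.
\item We deduce bounds that need no inverse moments (Proposition~\ref{prop:free}). They apply to the Gaussian examples of \cite{pk}, where the original coefficients are infinite.
\item We shorten the proof of the ERS coding cost \cite[Proposition 5.2]{pk} and lower the bound by more than three bits (Proposition~\ref{prop:code}).
\end{enumerate}

\section{Related Work}

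\emph{Distributed Matching.} The closest work is \cite[Appendix F]{pk}, which contains the only earlier proof of the ERS matching lemma that we know. We keep three of its ideas: restricting to the first batch, applying Jensen's inequality to $1/t$, and bounding an inverse sum by a sum of inverses. The integral for the probability that two exponential races have the same winner is standard; see \cite{mj,as,la,dms}, and \cite{rpk} for an extension to lists. The cancellation that makes ERS exact is due to Deligiannidis, Doucet and Rubenthaler \cite{ddr}. We rederive both facts. Our treatment of communication follows Li and Anantharam \cite{la}, who obtain the conditional PML directly from the unconditional one.

\emph{Channel Simulation.} The ERS code that we analyze, and the estimates for each of its two ranks, come from \cite{pk}, which builds on \cite{leg,pkl}. What is new here is the way the two estimates are combined. Better rates are known for other schemes, including the Poisson functional representation \cite{leg} and a recent code for standard rejection sampling \cite{half}.

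\section{Problem Setup}

All alphabets are Polish spaces and logarithms are in base 2. Statements about conditional probabilities hold almost surely.

\subsection{Channel Simulation}
The encoder observes $X\sim P_X$, independent of $W$, and sends a prefix-free message of expected length $R$. From the message and $W$, the decoder must output a sample with conditional law $P_{Y|X}$.

\subsection{Distributed Matching}
The protocol of \cite{pk} has three stages.
\begin{enumerate}
\item Party $A$ observes $X=x$, independent of $W$, and selects $Y_A$ from $W$ using the target $P^A_Y=P_{Y|X}(\cdot|x)$.
\item A variable $Z$ is generated from $(X,Y_A)$, so that $Z-(X,Y_A)-W$ is a Markov chain.
\item Party $B$ observes $Z=z$ and selects $Y_B$ from $W$ using the target $P^B_Y=\tilde P_{Y|Z}(\cdot|z)$, where $\tilde P_{Y|Z}$ is any kernel.
\end{enumerate}
Constant $X$ and $Z$ give the setting without communication. The quantity of interest is
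\[
\pmatch=\Pr(Y_A=Y_B\mid Y_A=y,\,X=x,\,Z=z).
\]

\subsection{Bounding Condition}
Let $Q_Y$ be the proposal distribution. The \emph{weights} of the two parties are $\alpha=dP^A_Y/dQ_Y$ and $\beta=dP^B_Y/dQ_Y$, and both have mean $1$ under $Q_Y$. As in \cite{pk}, the parties know bounds $\omega_A$ and $\omega_B$, which may depend on $x$ and $z$ respectively, with
\[
\alpha\le\omega_A\le\omega,\qquad \beta\le\omega_B\le\omega .
\]
In particular $\omega\ge1$. We write
\[
r=\frac{\alpha(y)}{\beta(y)}=\frac{P^A_Y(y)}{P^B_Y(y)},\qquad
d_A=\E_{Q_Y}[1/\alpha],\qquad d_B=\E_{Q_Y}[1/\beta],
\]
allowing the value $+\infty$. In \cite{pk}, the last two are denoted $d_2(Q_Y\|P^A_Y)$ and $d_2(Q_Y\|P^B_Y)$.

\section{Ensemble Rejection Sampling}

\subsection{Background}

\textbf{Setup and Definitions.} The shared randomness $W$ is a sequence of batches. Batch $i$ contains proposals $Y_{i1},\dots,Y_{iN}\sim Q_Y$, variables $S_{i1},\dots,S_{iN}\sim\mathrm{Exp}(1)$, and a variable $U_i\sim\mathcal U(0,1)$. All of these are independent.

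\medskip\noindent
\textbf{Sample Selection.} The \emph{candidate} of party $A$ in batch $i$ is the position $J$ that minimizes $S_{ij}/\alpha(Y_{ij})$ over $j$. The batch is accepted if
\begin{equation}\label{eq:accept}
U_i\le\frac{\alpha(Y_{iJ})+\sum_{j\ne J}\alpha(Y_{ij})}{\omega_A+\sum_{j\ne J}\alpha(Y_{ij})}.
\end{equation}
A batch whose weights all vanish is rejected. The index $K_A=(i,J)$ records the first accepted batch and its candidate, and $Y_A=Y_{K_A}$. Party $B$ obtains $K_B$ and $Y_B$ in the same way from $\beta$ and $\omega_B$.

\subsection{Distributed Matching Probabilities}

\begin{proposition}[ERS matching lemma]\label{prop:main}
For every $N\ge2$,
\begin{equation}\label{eq:main}
\pmatch\ge\left(1+\mu_1(N)+\frac{P^A_Y(y)}{P^B_Y(y)}\bigl(1+\mu_2(N)\bigr)\right)^{-1},
\end{equation}
where
\[
\mu_1(N)=\frac1N\left[\omega+\omega d_B+\frac{\omega^2d_B}{N-1}\right],\qquad
\mu_2(N)=\frac1N\left[\omega+\omega d_A+\frac{\omega^2d_A}{N-1}\right].
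\]
Proof: See Appendix~\ref{app:main}.
\end{proposition}

\begin{remark}
In the coefficients of \cite[Appendix F.5]{pk}, the middle terms $\omega d_B$ and $\omega d_A$ carry an extra factor, equal to $2$ for $N>2$ and to $\omega$ for $N=2$. The other terms are identical. Since the factor is at least $1$, Proposition~\ref{prop:main} implies \cite[Proposition 5.4]{pk} and its version without communication.
\end{remark}

\noindent
\textbf{Our Approach.} Let $Y_2,\dots,Y_N$ be i.i.d.\ from $Q_Y$. They represent the proposals that compete with $y$ in a batch. Set
\begin{equation}\label{eq:sums}
T_A=\sum_{j=2}^N\alpha(Y_j),\qquad T_B=\sum_{j=2}^N\beta(Y_j),\qquad
M=\min\left\{\frac{T_A}{\omega+T_A},\frac{T_B}{\omega+T_B}\right\}.
\end{equation}
The proof passes through the inequality
\begin{equation}\label{eq:key}
\pmatch\ge N\,\E\left[\frac{M}{T_A+rT_B}\right],
\end{equation}
where $0/0=0$. The value $y$ enters only through $r$. For large $N$, both sums are close to $N$ and $M$ is close to $1$, which explains the PML limit $(1+r)^{-1}$.

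Compared with \cite{pk}, this route needs neither IML nor its conditional version. It uses the Markov property once, in place of a separate analysis of three conditional probabilities. It also avoids multiplying the two acceptance probabilities, so there is no triple product to expand. One moment estimate, with no special case for $N=2$, then finishes the proof.

\medskip\noindent
\textbf{ERS with Batch Index Communication.} In this variant of \cite{pk}, party $A$ announces its accepted batch. Party $B$ outputs its own candidate in that batch, with no acceptance test. The next result covers both protocols, and follows by applying Cauchy--Schwarz to \eqref{eq:key}. We write $t_+=\max(t,0)$.

\begin{proposition}\label{prop:free}
For every $N\ge2$, with no assumption on $d_A$ or $d_B$,
\begin{equation}\label{eq:free}
\pmatch\ge\frac{(1-2\omega/N)_+^2}{1+r}.
\end{equation}
With batch index communication, and without any upper bound on $\beta$,
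\begin{equation}\label{eq:batch}
\pmatch\ge\frac{(1-\omega/N)_+^2}{1+r}.
\end{equation}
Proof: See Appendix~\ref{app:free}.
\end{proposition}

\begin{remark}
For $N>4\omega$, inequality \eqref{eq:free} gives \eqref{eq:main} with both coefficients replaced by $4\omega/(N-4\omega)$. This matters for Gaussian distributions, where $d_A=\infty$ as soon as the target variance is less than half the proposal variance. That is the case in \cite[Figure 4 and Section 6.1]{pk}.
\end{remark}

\subsubsection{Lossy Compression with Side Information}
In the Wyner--Ziv scheme of \cite{pk}, a proposal is a pair $(Y',V)$, where $Y'\sim Q_{Y'}$ and $V$ is an independent uniform hash in $\{1,\dots,\mathcal V\}$. The encoder's target is $P_{Y'|X=x}$ times the uniform law, with $dP_{Y'|X=x}/dQ_{Y'}\le\omega$ for all $x$. It sends the batch index and the selected hash $v$. The decoder holds side information $X'=x'$ and uses the target $P_{Y'|X'=x'}\times\delta_v$.

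Here $r=\mathcal V^{-1}2^{i(y';x)-i(y';x')}$, where $i$ denotes information density. If $N\ge2\omega(1+1/\epsilon)$, then $(1-\omega/N)^2\ge1-2\omega/N\ge(1+\epsilon)^{-1}$. Averaging \eqref{eq:batch} therefore gives
\[
\Pr(Y'_{K_A}\ne Y'_{K_B})\le
\E\left[1-\left(1+\epsilon+(1+\epsilon)\mathcal V^{-1}2^{i(Y';X)-i(Y';X')}\right)^{-1}\right].
\]
This is the error bound of \cite[Proposition 5.6]{pk}, now with a batch size that depends only on $\omega$ and $\epsilon$.

\subsection{Channel Simulation with ERS}

\textbf{Encoding Scheme.} We use the code of \cite{pk} unchanged. Take $Q_Y=P_Y$, write $\omega_x$ for $\omega_A$, and assume $\omega_x\le\omega$ for all $x$. Let $\Delta_x$ be the probability that \eqref{eq:accept} accepts a batch, and let $\Delta=N/(N-1+\omega)$. The encoder multiplies the threshold in \eqref{eq:accept} by $\Delta/\Delta_x$ and selects an index $K=(K_1,K_2)$. The batches are split into consecutive groups of $g=\lfloor1/\Delta\rfloor$. The encoder sends three integers, which together with $W$ determine $K$:
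\begin{itemize}
\item the group number $L=\lceil K_1/g\rceil$;
\item the rank $\hat K_1$ of $U_{K_1}$ among the uniform variables of that group;
\item the rank $\hat K_2$ of $S_{K_1K_2}$ among the exponential variables of batch $K_1$.
\end{itemize}

\noindent
\textbf{Coding Cost.} The analysis in \cite[Appendix E]{pk} bounds the logarithms of the two ranks separately, and then distinguishes small from large $N$. We bound the product of the ranks, which handles all $N$ together.

\begin{proposition}\label{prop:code}
For every $N\ge1$ and every $x$,
\begin{equation}\label{eq:ranks}
\E[\log\hat K_1+\log\hat K_2\mid X=x]\le D_{KL}(P_{Y|X=x}\|P_Y)+3 .
\end{equation}
Consequently the scheme achieves $R\le I(X;Y)+2\log(I(X;Y)+5)+9$.

\noindent Proof: See Appendix~\ref{app:code}.
\end{proposition}

The corresponding bounds in \cite{pk} are $D_{KL}+3+2\log e$ and $I(X;Y)+2\log(I(X;Y)+8)+12$.

\section{Conclusion}
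The ERS matching lemma follows from the elementary inequality \eqref{eq:key}. Jensen's inequality turns it into the bound of Phan and Khisti, and Cauchy--Schwarz turns it into a bound that needs only bounded weights. We have not tried to optimize the constants in Proposition~\ref{prop:free}. Our argument discards all matches after the first batch, so counting them may give better bounds when $N$ is at most of order $\omega$.

\appendix

\section{ERS Matching Lemmas}

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

Write $a=\alpha(y)$, $b=\beta(y)$ and $n=N-1$. Within one batch we drop the batch index and put $\alpha_j=\alpha(Y_j)$ and $\beta_j=\beta(Y_j)$. For constants $c_j\ge0$,
\begin{equation}\label{eq:race}
\Pr(S_j>c_jS_1\text{ for all }j\ge2)=\E\bigl[e^{-S_1\sum_jc_j}\bigr]=\frac1{1+\sum_jc_j}.
\end{equation}

\noindent
\textbf{Proof Step 1: Conditioning on the output.} Fix the proposals of a batch, with $Y_1=y$. By \eqref{eq:race} with $c_j=\alpha_j/a$, position $1$ is the candidate of $A$ and is accepted with probability
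\[
\frac{a}{a+T_A}\cdot\frac{a+T_A}{\omega_A+T_A}=\frac a{\omega_A+T_A}.
\]
The right side is also correct when $a=0$. Averaging over the proposals and summing over positions, $A$ accepts a batch with probability
\begin{equation}\label{eq:delta}
\Delta_x=N\,\E\left[\frac1{\omega_A+T_A}\right]\in(0,1].
\end{equation}
Let $\mathbb P_{k,y}$ be the law of $W$ with the proposal at index $k$ set to $y$. For any event $\mathcal E$ determined by $W$,
\[
\Pr(\mathcal E,\,Y_A\in dy\mid X=x)=\sum_k\mathbb P_{k,y}(\mathcal E,\,K_A=k)\,Q_Y(dy).
\]
For $k=(i,j)$ we have $\mathbb P_{k,y}(K_A=k)=(1-\Delta_x)^{i-1}a\Delta_x/N$, and these numbers sum to $a$. Hence $Y_A\sim P^A_Y$ given $X=x$, so $a>0$ almost surely, and
\begin{equation}\label{eq:cond}
\Pr(\mathcal E\mid Y_A=y,X=x,Z=z)=\frac1a\sum_k\mathbb P_{k,y}(\mathcal E,\,K_A=k).
\end{equation}
The condition $Z=z$ could be added because $Z-(X,Y_A)-W$. Since \eqref{eq:cond} describes the entire conditional law of $W$, the event $\mathcal E$ may depend on $x$ and $z$.

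\medskip\noindent
\textbf{Proof Step 2: Both parties select the same position.} Assume $b>0$, since otherwise the claimed bound is $0$. Apply \eqref{eq:cond} to $\mathcal E=\{K_A=K_B\}$ and keep only the $N$ equal terms of the first batch:
\begin{equation}\label{eq:first}
\pmatch\ge\frac Na\,\mathbb P_{(1,1),y}\bigl(K_A=K_B=(1,1)\bigr).
\end{equation}
Fix the other proposals of that batch. Position $1$ is the candidate of both parties if $S_j>(\alpha_j/a+\beta_j/b)S_1$ for all $j\ge2$. Both then accept if the independent variable $U$ lies below both thresholds. By \eqref{eq:race}, all of this happens with probability at least
\begin{equation}\label{eq:both}
\frac a{a+T_A+rT_B}\,\min\left\{\frac{a+T_A}{\omega+T_A},\frac{b+T_B}{\omega+T_B}\right\}.
\end{equation}
Adding $a=rb$ to the numerator and denominator of a fraction in $[0,1]$ cannot decrease it. So whenever $M>0$,
\[
\frac{a+T_A}{a+T_A+rT_B}\ge\frac{T_A}{T_A+rT_B},\qquad
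\frac{r(b+T_B)}{a+T_A+rT_B}\ge\frac{rT_B}{T_A+rT_B}.
\]
Thus \eqref{eq:both} is at least $aM/(T_A+rT_B)$, which is trivially true when $M=0$ as well. Substituting in \eqref{eq:first} proves \eqref{eq:key}.

\medskip\noindent
\textbf{Proof Step 3: Averaging.} Assume $d_A,d_B<\infty$, since otherwise the claimed bound is $0$. Then all weights are positive almost surely. Apply Jensen's inequality to \eqref{eq:key}, using $1/M\le1+\omega/T_A+\omega/T_B$ and $\E T_A=\E T_B=n$:
\begin{equation}\label{eq:jensen}
\frac N{\pmatch}\le\E\left[\frac{T_A+rT_B}M\right]
\le n+\omega+\omega\,\E\frac{T_A}{T_B}+r\left(n+\omega+\omega\,\E\frac{T_B}{T_A}\right).
\end{equation}
The harmonic mean is at most the arithmetic mean, so $1/T_B\le n^{-2}\sum_{j=2}^N1/\beta_j$. Moreover, $\E[\alpha_i/\beta_j]$ equals $d_B$ for $i\ne j$ and is at most $\omega d_B$ for $i=j$. Therefore
\[
\E\frac{T_A}{T_B}\le\frac1{n^2}\sum_{i,j=2}^N\E\frac{\alpha_i}{\beta_j}\le\Bigl(1+\frac\omega n\Bigr)d_B,
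\qquad\text{and likewise}\qquad
\E\frac{T_B}{T_A}\le\Bigl(1+\frac\omega n\Bigr)d_A .
\]
Substituting in \eqref{eq:jensen} and dividing by $N$ gives \eqref{eq:main}. \qed

\subsection{Proof of Proposition~\ref{prop:free}}\label{app:free}

Again assume $r<\infty$. By \eqref{eq:key}, Cauchy--Schwarz and $\sqrt M\ge M$,
\begin{equation}\label{eq:cs}
\pmatch\ge\frac{N\,(\E\sqrt M)^2}{\E[T_A+rT_B]}\ge\frac{(\E M)^2}{1+r}.
\end{equation}
Equation \eqref{eq:delta} gives $\E[1/(\omega+T_A)]\le1/N$. The same computation with the weight $\beta$ gives $\E[1/(\omega+T_B)]\le1/N$. Hence
\[
\E M\ge1-\E\frac\omega{\omega+T_A}-\E\frac\omega{\omega+T_B}\ge1-\frac{2\omega}N,
\]
which proves \eqref{eq:free}.

With batch index communication, $B$ has no acceptance test. The second entry of the minimum in \eqref{eq:both} disappears, and with it the only use of $\beta\le\omega$ in Steps 1 and 2. So \eqref{eq:key} and \eqref{eq:cs} hold with $M$ replaced by $T_A/(\omega+T_A)$, whose mean is at least $1-\omega/N$. This proves \eqref{eq:batch}. \qed

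\section{ERS Coding Scheme}\label{app:code}

We prove Proposition~\ref{prop:code}. Fix $X=x$. By \eqref{eq:delta} and Jensen's inequality,
\begin{equation}\label{eq:deltalow}
\Delta_x\ge\frac N{N-1+\omega_x}\ge\Delta ,
\end{equation}
so the scaling factor is at most $1$. Step 1 of Appendix~\ref{app:main} is valid for all $N\ge1$. With the scaled threshold, it shows that each batch is accepted with probability $\Delta$ and that $Y_K\sim P_{Y|X=x}$.

For a batch with weights $\alpha_1,\dots,\alpha_N$, put
\[
\Lambda=\sum_{j=1}^N\alpha_j,\qquad\Lambda_k=\Lambda-\alpha_k+\omega_x,\qquad\xi=\frac1{\Lambda+\omega_x}.
\]
Since $\Lambda_k\ge\max(\Lambda,\omega_x)$, we have $1/\Lambda_k\le2\xi$. The accepted batch is distributed as a single batch conditioned on acceptance. Its proposals, jointly with the event $K_2=k$, therefore have density
\begin{equation}\label{eq:density}
\frac1\Delta\cdot\frac{\alpha_k}\Lambda\cdot\frac{\Delta\Lambda}{\Delta_x\Lambda_k}
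=\frac{\alpha_k}{\Delta_x\Lambda_k}\le\frac{2\xi\alpha_k}{\Delta_x}
\end{equation}
with respect to $Q_Y^{\otimes N}$. Given these proposals and $K_2=k$, the variable $U_{K_1}$ is uniform on $[0,\Delta\Lambda/(\Delta_x\Lambda_k)]$ and independent of the exponential variables of the batch.

\medskip\noindent
\textbf{Proof Step 1: The two ranks.} These counts follow \cite{pk,pkl}. First condition on $K_1$ and the entire accepted batch, with $U_{K_1}=u$. If $g=1$, then $\hat K_1=1$. Otherwise, each of the other $g-1\le(1-\Delta)/\Delta$ batches in the group is either unconditioned or conditioned on rejection. Its uniform variable is thus below $u$ with probability at most $u/(1-\Delta)$. In both cases the conditional mean of $\hat K_1$ is at most $1+u/\Delta$.

Next condition only on the proposals of the accepted batch and on $K_2=k$. Then $S_k$ has density proportional to $e^{-s\Lambda/\alpha_k}$, so its mean is $\alpha_k/\Lambda$. Given also $S_k=s$, every other $S_j$ is an $\mathrm{Exp}(1)$ variable conditioned to exceed $s\alpha_j/\alpha_k$. It is below $s$ with probability at most $1-e^{-s}\le s$. Hence the conditional mean of $\hat K_2$ is at most $1+N\alpha_k/\Lambda$.

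Under the latter conditioning, $U_{K_1}$ is independent of $\hat K_2$ and has mean at most $\Delta\Lambda\xi/\Delta_x$. Therefore
\begin{equation}\label{eq:product}
\E[\hat K_1\hat K_2\mid Y_{K_1,1},\dots,Y_{K_1,N},\,K_2=k]
\le\left(1+\frac{\Lambda\xi}{\Delta_x}\right)\left(1+\frac{N\alpha_k}\Lambda\right).
\end{equation}

\noindent
\textbf{Proof Step 2: Their product.} Multiply \eqref{eq:density} by \eqref{eq:product}, divide by $\alpha_k$, and sum over the $k$ with $\alpha_k>0$. The factors $1+N\alpha_k/\Lambda$ sum to at most $2N$, so
\begin{equation}\label{eq:eight}
\E\left[\frac{\hat K_1\hat K_2}{\alpha(Y_K)}\right]
\le\frac{4N}{\Delta_x}\left(\E_Q[\xi]+\frac{\E_Q[\Lambda\xi^2]}{\Delta_x}\right),
\end{equation}
where $\E_Q$ is taken over $N$ i.i.d.\ proposals. Jensen's inequality and \eqref{eq:delta} give
$1/(N+\omega_x)\le\E_Q[\xi]\le\Delta_x/N$. Since $\Lambda\xi^2=\xi-\omega_x\xi^2$, it follows that
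\[
\E_Q[\Lambda\xi^2]\le\E_Q[\xi]\bigl(1-\omega_x\E_Q[\xi]\bigr)
\le\frac{\Delta_x}N\cdot\frac N{N+\omega_x}\le\frac{\Delta_x^2}N,
\]
where the last step uses \eqref{eq:deltalow}. Thus \eqref{eq:eight} is at most $8$. Since $\E[\log\alpha(Y_K)]=D_{KL}(P_{Y|X=x}\|P_Y)$, concavity of the logarithm gives \eqref{eq:ranks}.

\medskip\noindent
\textbf{Proof Step 3: The rate.} We finish as in \cite{pk}. Since $\Delta>1/(g+1)$, we have $(1-\Delta)^g\le(1+1/g)^{-g}\le1/2$. So $L$ is geometric with mean at most $2$, and $\E[\log L]\le1$.

We use the following maximum-entropy bound from \cite{leg}: every positive integer random variable $J$ satisfies
\[
H(J)\le\E[\log J]+\log(\E[\log J]+1)+1 .
\]
It gives $H(L)\le3$. Now average over $X$, and put $I=I(X;Y)$ and $m_i=\E[\log\hat K_i]$. By \eqref{eq:ranks}, $m_1+m_2\le I+3$. The AM--GM inequality then yields
\[
H(\hat K_1)+H(\hat K_2)\le m_1+m_2+2\log\frac{m_1+m_2+2}2+2\le I+3+2\log(I+5).
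\]
Each of the three integers has a prefix-free code whose expected length is within one bit of its entropy. Hence $R\le I+2\log(I+5)+9$. \qed

\end{document}
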